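\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,dsfont,hyperref}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\oc}[1]{\mathopen{\rrbracket}#1\rrbracket}

\title{Well-posedness of reflected BSDEs with default time beyond Lipschitz dependence on the jump: An application to optimal stopping without comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study scalar reflected backward stochastic differential equations in the filtration generated by a Brownian motion and a default time with intensity $\gamma$, under the immersion property. The data are square integrable with an exponential weight, the barrier is only optional, and the generator $f(t,y,z,u)$ has stochastic linear growth. We prove existence and uniqueness when $f$ is continuous and satisfies a local one-sided condition of Osgood type for each fixed value of $y+u$. Its dependence on $y+u$ may be merely measurable. For an exponential default time independent of the Brownian motion, we find all Borel functions $h$ such that adding $\gamma_th(u)$ to Lipschitz generators preserves well-posedness in $L^2$. Finally, when $f$ is also jointly continuous, we solve the optimal stopping problem under the $f$-expectation with no monotonicity in $u$. Its value solves a reflected equation with an explicitly modified generator.
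\end{abstract}

\noindent\textbf{Keywords:} Reflected BSDEs, optional barriers, default time, non-Lipschitz generators, $f$-expectation.

\section{Introduction}

The theory of non-linear backward stochastic differential equations (BSDEs) began with Pardoux and Peng \cite{PP}. El Karoui et al.\ \cite{EK} added a continuous barrier and related the resulting reflected equations (RBSDEs) to optimal stopping.

Right-continuity of the barrier was dropped by Grigorova et al.\ \cite{GIOOQ}; see also \cite{KRS}. Arbitrary optional barriers in a general filtration are treated in \cite{GIOQ} for Lipschitz generators, and by Possama\"i and Rodrigues \cite{PR} for stochastic Lipschitz generators. Generators that are monotone in $y$ are considered in \cite{KR,EEM}. In these works the generator is Lipschitz in the jump variable $u$, possibly with a random constant, or does not depend on it.

Equations driven by a Brownian motion and the compensated indicator of a default time $\tau$ come from credit risk \cite{PX,DQS}; see \cite{OE} for recent work on random horizons. In this setting Elmansouri and El Otmani \cite[Theorem 3]{EE} obtain existence and uniqueness for a regulated barrier and a sufficiently large weight parameter $\beta$, assuming
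\begin{equation}\label{lip}
|f(t,y,z,u)-f(t,y',z',u')|\le\mu_t|y-y'|+\theta_t|z-z'|+\nu_t\gamma_t|u-u'|,
\end{equation}
where $\gamma$ is the intensity of $\tau$. They also identify the solution with the value of a non-linear stopping problem \cite[Theorem 6]{EE}. For this they require a right upper semicontinuous barrier, a bound on $\int_0^T(\mu_t+\theta_t^2+\nu_t^2\gamma_t)dt$, and a condition which makes $u\mapsto f(t,y,z,u)+\gamma_tu$ non-decreasing.

For Brownian equations, two established ways to weaken the Lipschitz condition are an Osgood modulus \cite{Mao,Fan} and local constants of logarithmic growth \cite{Ba,BEH}. For equations with default and no barrier, Ankirchner et al.\ \cite{ABE} and Kharroubi and Lim \cite{KL} treat quadratic generators with bounded terminal values.

We keep the stochastic basis and the weighted spaces of \cite{EE}, and prove three results.
\begin{enumerate}
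\item Theorem \ref{main} gives existence and uniqueness for every $\beta>2$, with no path regularity of the barrier, for generators of stochastic linear growth. Condition \eqref{lip} is replaced by continuity and a local one-sided bound, both imposed \emph{only between points with the same value of $y+u$}. The local constants $a_n$ need only satisfy $\sum1/a_n=\infty$. This contains \cite[Theorem 3]{EE}.
\item Theorem \ref{iff} shows that these conditions are exact for terms $\gamma_th(u)$, when $\tau$ is exponential and independent of the Brownian motion. For a Borel function $h$ and $n\ge0$, put
\begin{equation}\label{Ln}
L_n(h)=1\vee\sup\Big\{\frac{h(u)-h(u')}{u'-u}:\ u,u'\in[-2^n,2^n],\ u'-u\ge2^{-n}\Big\}.
\end{equation}
Well-posedness holds for all horizons and all square integrable data if and only if $h$ is continuous, has linear growth, and $\sum1/L_n(h)=\infty$. Thus $u^{1/3}$ is admissible, while the smooth bounded function $\sin(u^2)$ is not.
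\item Theorem \ref{stop} solves the stopping problem for the jointly continuous generators of Theorem \ref{main}, without any of the three additional requirements of \cite[Theorem 6]{EE}. The comparison principle may then fail, and the value need not solve the RBSDE with generator $f$. We identify the generator of the RBSDE that it does solve.
\end{enumerate}

Two ideas are borrowed. Solving first after default and then substituting $u=v-y$ comes from \cite{ABE,KL}, and a continuity condition at fixed $y+u$ already appears in \cite[(HEQ3)]{KL}. Estimating differences in a norm weaker than that of the data, after discarding the set where the solutions are large, comes from \cite{Ba,BEH}. For stochastic Lipschitz generators and large $\beta$, the passage to optional barriers is already in \cite{PR}. We do not cover the $L^p$ data, the superlinear growth or the general filtrations allowed in some of the works above, and we do not claim that the bound $\beta>2$ is optimal.

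Section \ref{s2} fixes the notation. Section \ref{s3} proves the first two results. Section \ref{s4} is devoted to comparison and Section \ref{s5} to optimal stopping. The Appendix contains two auxiliary lemmas.

\section{Preliminaries}\label{s2}

Fix $T>0$. A complete probability space $(\Omega,\F,\PP)$ carries a one-dimensional Brownian motion $B$, with augmented filtration $\mathbb G=(\mathcal G_t)$, and a random time $\tau>0$. Put $H_t=\one_{\{\tau\le t\}}$ and $\tau_0=\tau\wedge T$. Let $\mathbb F=(\F_t)$ be the usual augmentation of the filtration generated by $B$ and $H$, and $\T_{[\sigma,\eta]}$ the set of $\mathbb F$-stopping times between $\sigma$ and $\eta$. The letters $\sigma,\eta,\rho$ denote elements of $\T_{[0,T]}$. The terms ``a.e.'' and ``in measure'' refer to $dt\otimes d\PP$.

\medskip\noindent\textbf{Hypothesis (H).} $B$ is an $\mathbb F$-Brownian motion, and $M_t=H_t-\int_0^t\gamma_sds$ is a martingale for some predictable $\gamma\ge0$ which vanishes after $\tau$.

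\medskip This hypothesis is in force throughout. It implies that $\tau$ is totally inaccessible and that
\begin{equation}\label{comp}
\E\int_0^TP_t\gamma_t\,dt=\E\big[P_\tau\one_{\{\tau\le T\}}\big]\quad\text{for every predictable }P\ge0.
\end{equation}

For a process with left and right limits, we write $\Delta_-K_t=K_t-K_{t-}$ and $\Delta_+K_t=K_{t+}-K_t$, with $K_{T+}=K_T$. If the right jumps are summable, we set $K^*_t=K_t-\sum_{s<t}\Delta_+K_s$. For an optional process $\zeta$, let $\check\zeta_t=\liminf_{s\to t,\,s<t}\zeta_s$.

Let $\mu,\theta,\nu\ge0$ be progressive processes such that, for a constant $\epsilon>0$,
\[
\alpha_t^2:=\mu_t+\theta_t^2+\nu_t^2\gamma_t\ge\epsilon,\qquad A_t:=\int_0^t\alpha_s^2ds<\infty\quad(t\le T).
\]
For $\beta\ge0$ we use the following spaces, with the obvious norms.
\begin{itemize}
\item $\mathbb L^2_\beta$: the $\F_T$-measurable $\xi$ with $\E[e^{\beta A_T}\xi^2]<\infty$.
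\item $\mathcal S^2_\beta$: the optional $Y$ with $\E\sup_{t\le T}e^{\beta A_t}Y_t^2<\infty$.
\item $\mathcal H^2_\beta$: the progressive $Z$ with $\E\int_0^Te^{\beta A_t}Z_t^2dt<\infty$.
\item $\mathcal K^2$: the optional non-decreasing $K$ with $K_0=0$, $K^*$ predictable and $\E K_T^2<\infty$.
\item $\mathfrak D^2_\beta$: the quadruples $(Y,Z,K,U)$ with $Y\in\mathcal S^2_\beta$, $K\in\mathcal K^2$, $Z$ and $U$ predictable, and $\alpha Y,\ Z,\ \sqrt\gamma\,U\in\mathcal H^2_\beta$.
\end{itemize}
Two processes $U$ are identified if they agree a.e.\ on $\{\gamma>0\}$. A quadruple is \emph{square integrable} if it satisfies the last definition with $\beta=0$ and $\alpha$ replaced by $1$.

For $c>0$, the measure $\mathsf m_c=e^{-cA_t}dA_t\,d\PP$ is finite and equivalent to $dt\otimes d\PP$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{ui}
\E\int_0^T|g_t|\one_O\,dt\le\|g/\alpha\|_{\mathcal H^2_\beta}\,\mathsf m_\beta(O)^{1/2}\qquad(\beta>0).
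\end{equation}
Hence a family of processes $g$ with $g/\alpha$ bounded in $\mathcal H^2_\beta$ is uniformly integrable for $dt\otimes d\PP$.

We shall use the following two known results.

\begin{theorem}[\cite{Ku}]\label{rep}
Every square integrable martingale $N$ can be written $N_0+\int Z\,dB+\int U\,dM$, with $Z,U$ predictable and $\E\int_0^T(Z_t^2+\gamma_tU_t^2)dt<\infty$.
\end{theorem}

In particular, a square integrable $\F_{\tau_0}$-measurable variable $\chi$ equals $P_\tau$ on $\{\tau\le T\}$ for some predictable $P$. Indeed, take $P=N_-+U$, where $N_t=\E[\chi\mid\F_t]$.

\begin{theorem}[{\cite[Lemmas 3.1--3.3]{GIOQ}}, applied to $-G$]\label{snell}
Let $G\in\mathcal S^2_0$. There is an optional process $S\le G$ with $S_\sigma=\essinf_{\eta\in\T_{[\sigma,T]}}\E[G_\eta\mid\F_\sigma]$ for all $\sigma$. It is the sum of a square integrable martingale and a process $K\in\mathcal K^2$. The measure $dK^*$ is carried by $\{S_-=\check G\}$, and $\Delta_+K$ vanishes outside $\{S=G\}$.
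\end{theorem}

\section{Problem presentation}\label{s3}

\subsection{RBSDE with an upper optional barrier}

We write $x=(y,z,u)$ and $X=(Y,Z,U)$. The equation with data $(\xi,f,\zeta)$ is
\begin{equation}\label{eq}
\left\{\begin{aligned}
&\text{(i)}&&Y_t=\xi+\int_t^Tf(s,X_s)ds-(K_T-K_t)-\int_t^TZ_sdB_s-\int_t^TU_sdM_s,\\
&\text{(ii)}&&Y_t\le\zeta_t,\qquad 0\le t\le T,\\
&\text{(iii)}&&\int_0^T\one_{\{Y_{s-}<\check\zeta_s\}}dK_s^*+\sum_{s<T}\one_{\{Y_s<\zeta_s\}}\Delta_+K_s=0.
\end{aligned}\right.
\end{equation}
For a regulated barrier this is the equation of \cite{EE}. For $\zeta\equiv+\infty$ it is a BSDE without reflection. We often omit the time argument of $f$.

\begin{definition}
Let $g$ be progressive. A \emph{solution on $[0,\eta]$ with driver $g$ and barrier $\zeta$} is a square integrable quadruple satisfying \eqref{eq} with $T$, $\xi$, $f(s,X_s)$ replaced by $\eta$, $Y_\eta$, $g_s$. Its \emph{size} $\mathcal N$ is given by
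\[
\mathcal N^2=\E\Big[\sup_{t\le\eta}e^{\beta A_t}Y_t^2+\int_0^\eta e^{\beta A_t}\Big(\alpha_t^2Y_t^2+Z_t^2+\gamma_tU_t^2+\frac{g_t^2}{\alpha_t^2}\Big)dt\Big].
\]
For two solutions we put $\bar Y=Y-Y'$, $\bar g=g-g'$, and so on.
\end{definition}

The predictable process $K^*$ does not jump at $\tau$. So $Y_\tau=Y_{\tau-}+U_\tau$ on $\{\tau\le\eta\}$, and $y+u$ is the value reached at default. Since $Y=Y_-$ a.e., \eqref{comp} gives, for two solutions on $[0,\eta]$, $\sigma\le\eta$ and $E\in\F_\sigma$,
\begin{equation}\label{jump}
\E\Big[\one_E\int_\sigma^\eta(\bar Y_t+\bar U_t)^\pm\gamma_tdt\Big]=\E\big[\one_E\,\bar Y_\tau^\pm\,\one_{\{\sigma<\tau\le\eta\}}\big].
\end{equation}

\noindent\textbf{Assumptions on the data.} Put $|x|_t=\max\{|y|,\ |z|/\alpha_t,\ \sqrt{\gamma_t}\,|u|/\alpha_t\}$.
\begin{itemize}
\item[\textbf{(H1)}] $\xi\in\mathbb L^2_\beta$.
\item[\textbf{(H2)}] $f$ is measurable for the product of the progressive and Borel $\sigma$-fields. For a.e.\ $(\omega,t)$, it does not depend on $u$ if $\gamma_t=0$, and the following hold.
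\begin{itemize}
\item[(a)] $|f(t,x)|\le\varphi_t+\mu_t|y|+\theta_t|z|+\nu_t\gamma_t|u|$, where $\varphi\ge0$ and $\varphi/\alpha\in\mathcal H^2_\beta$.
\item[(b)] For every $v\in\R$, the map $(y,z)\mapsto f(t,y,z,v-y)$ is continuous.
\item[(c)] For every $n\ge1$, we have $f(t,x)-f(t,x')\le\Pi_n(y-y',z-z')$ whenever
\[
\gamma_t(y+u)=\gamma_t(y'+u'),\qquad y-y'\ge2^{-n},\qquad|x|_t\vee|x'|_t\vee Q_t\le2^n.
\]
Here
\[
\Pi_n(y,z)=(\mu_t+\nu_t\gamma_t+a_n\kappa_t)\,y+(\theta_t+\sqrt{a_n\kappa_t}\,)\,|z|.
\]
The constants $a_n\ge1$ satisfy $\sum1/a_n=\infty$. The processes $\kappa,Q\ge0$ are progressive, $\int_0^T\kappa_tdt$ is bounded, and $\E\int_0^TQ_t^2dA_t<\infty$.
\end{itemize}
\item[\textbf{(H3)}] $\zeta$ is optional with values in $(-\infty,+\infty]$, $\xi\le\zeta_T$, and $\zeta^-\in\mathcal S^2_{2\beta}$.
\end{itemize}

\begin{remark}
If \eqref{lip} holds and $f(\cdot,0)/\alpha\in\mathcal H^2_\beta$, then (H2) holds with $\kappa=Q=0$ and the same $\alpha$. A concave Osgood modulus $\varrho$ in $y$ corresponds to $a_n=1\vee2^n\varrho(2^{-n})$. For bounded $\alpha$, local constants of order $\log N$ in $y$ and $\sqrt{\log N}$ in $z$ on the ball of radius $N$ correspond to $a_n$ of order $n$. The choice $a_n=n\log(e+n)$ is also allowed.
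\end{remark}

\begin{remark}
If $\gamma$ is bounded, then $f=\gamma_t\,b(y+u)$ satisfies (H2), with $\alpha\equiv1$, for every bounded Borel function $b$. No such freedom exists for Poisson noise. In that case the generator $1\wedge\sqrt{|y+u|}$, with $\xi=0$ and $T\le2$, admits the solutions $Y=0$ and $Y_t=(T-t)^2/4$.
\end{remark}

\subsection{Existence and uniqueness result}

We first treat a given driver. We then prove a stability lemma, which takes the place of the usual contraction estimate.

\subsubsection{The case of a given driver}

\begin{proposition}\label{frozen}
Let $\beta>2$, assume (H1) and (H3), and let $g/\alpha\in\mathcal H^2_\beta$. Then \eqref{eq} with $f=g$ has a unique solution in $\mathfrak D^2_\beta$, and
\begin{equation}\label{val}
Y_\sigma=\essinf_{\eta\in\T_{[\sigma,T]}}\E\Big[\int_\sigma^\eta g_sds+\zeta_\eta\one_{\{\eta<T\}}+\xi\one_{\{\eta=T\}}\Bigm|\F_\sigma\Big].
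\end{equation}
If moreover $|g|\le\varphi'+\mu|Y|+\theta|Z|+\nu\gamma|U|$ a.e.\ for some progressive $\varphi'\ge0$, then
\begin{equation}\label{apriori}
\mathcal N+\|K_T\|_{L^2}\le C_\beta\,\mathfrak d,\qquad\mathfrak d:=\|\xi\|_{\mathbb L^2_\beta}+\|\varphi'/\alpha\|_{\mathcal H^2_\beta}+\|\zeta^-\|_{\mathcal S^2_{2\beta}}.
\end{equation}
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
e^{\beta A_t/2}\int_t^T|g_s|ds\le\Xi:=\Big(\int_0^Te^{\beta A_s}g_s^2\alpha_s^{-2}ds\Big)^{1/2}\in L^2.
\end{equation}
Put $G_t=\int_0^tg_sds+\zeta_t\one_{\{t<T\}}+\xi\one_{\{t=T\}}$ and $N_t=\E[G_T\mid\F_t]$. Apply Theorem \ref{snell} to $G\wedge(N+1)\in\mathcal S^2_0$. The truncation does not change the essential infimum, since $\eta$ can be replaced by $T$ on $\{G_\eta>N_\eta+1\}$. It does not change the contact sets either, since $S\le N$. By Theorem \ref{rep}, $Y=S-\int_0^\cdot g_sds$ therefore yields a solution satisfying \eqref{val}.

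From \eqref{val} and \eqref{cs},
\begin{equation}\label{doob}
e^{\beta A_\sigma/2}|Y_\sigma|\le\E\Big[e^{\beta A_T/2}|\xi|+\Xi+\sup_te^{\beta A_t}\zeta_t^-\Bigm|\F_\sigma\Big].
\end{equation}
So $Y\in\mathcal S^2_\beta$, by the section theorem and Doob's inequality.

Next apply It\^o's formula \eqref{ito} to $e^{\beta A}Y^2$. By \eqref{eq}(iii), the terms containing $K$ are at least $-2K_T\sup_te^{\beta A_t}\zeta^-_t$. If $\rho$ reduces the local martingale part and $A_\rho$ is bounded, we get
\begin{multline}\label{energy}
\E\int_0^\rho e^{\beta A}(\beta\alpha^2Y^2+Z^2+\gamma U^2)dt\\
\le\E[e^{\beta A_\rho}Y_\rho^2]+2\E\int_0^\rho e^{\beta A}|Yg|dt+2\|\zeta^-\|_{\mathcal S^2_{2\beta}}\|K_T\|_{L^2}.
\end{multline}
Since $2|Yg|\le\alpha^2Y^2+g^2/\alpha^2$, the quantity $\mathfrak n^2:=\E\int_0^Te^{\beta A}(\alpha^2Y^2+Z^2+\gamma U^2)dt$ is finite, and \eqref{energy} extends to $\rho=T$. Uniqueness follows from Lemma \ref{itolem} with $\Phi(x)=x^2$.

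Under the additional bound on $g$, we have $\|g/\alpha\|_{\mathcal H^2_\beta}\le\mathfrak d+\mathfrak n$. Then \eqref{doob} and \eqref{eq}(i) give $\|Y\|_{\mathcal S^2_\beta}+\|K_T\|_{L^2}\le C(\mathfrak d+\mathfrak n)$. Also
\[
2|Yg|\le2|Y|\varphi'+2\alpha^2Y^2+\tfrac12(Z^2+\gamma U^2).
\]
Thus \eqref{energy} yields $\min(\beta-2,\frac12)\,\mathfrak n^2\le C\mathfrak d(\mathfrak d+\mathfrak n)$, which proves \eqref{apriori}.
\end{proof}

\subsubsection{A stability lemma}

\begin{lemma}\label{key}
Let $\beta>2$, let $\Pi_n$ be as in (H2)(c), and let $\sigma\le\eta_k$ for $k\ge1$. For each $k$, consider two solutions on $[0,\eta_k]$ with barriers $\zeta^k\le\zeta'^k$ and with $\bar Y^k_{\eta_k}\le0$. Assume that their sizes are bounded in $k$. Let $e^k,Q^k\ge0$ be progressive, with $e^k\to0$ in measure and $\sup_k\E\int_0^{\eta_k}(Q^k)^2dA<\infty$. Suppose that, for all $n$ and $k$,
\begin{equation}\label{hyp}
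\bar g^k+\gamma(\bar Y^k+\bar U^k)\le\Pi_n(\bar Y^k,\bar Z^k)+e^k
\end{equation}
a.e.\ on $\oc{\sigma,\eta_k}\cap\{\bar Y^k\ge2^{-n},\ Q^k\le2^n\}$. Then
\[
\sup_{\rho\in\T_{[\sigma,\eta_k]}}\E(\bar Y_\rho^k)^+\longrightarrow0.
\]
If the terminal inequality and \eqref{hyp} hold only on an event $E\in\F_\sigma$, the conclusion holds for $\one_E\bar Y^k$.
\end{lemma}

\begin{proof}
The last assertion is obtained by restricting all expectations below to $E$. Put $q=7/4$. Since $\beta>2$, we can fix $\delta\in(0,1/4]$ with $c_1:=\beta(q-\delta)/2-q>0$. Constants $C$ depend on neither $n$ nor $k$, and we often drop the index $k$.

\smallskip\noindent\textbf{Step 1: A test function.}
Fix $n$, let $\varepsilon=2^{-n}$, and put
\[
\psi(x)=\sqrt{((x-\varepsilon)^+)^2+\varepsilon^2}-\varepsilon,\qquad\Phi=\psi^q.
\]
The function $\Phi$ is convex and $C^2$, has a bounded second derivative, and vanishes on $(-\infty,\varepsilon]$. For $x>\varepsilon$ we have $\psi''\ge0$ and $x-2\varepsilon\le\psi\le x\psi'\le x$. It follows that
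\begin{gather}
q\Phi\le x\Phi'\le q(x^+)^q,\qquad(\Phi')^2\le\tfrac73\Phi\Phi'',\label{p1}\\
0\le(x^+)^q-\Phi\le4\varepsilon^\delta|x|^{q-\delta},\qquad\varepsilon\Phi'\le2\varepsilon^\delta|x|^{q-\delta}.\label{p2}
\end{gather}
Let $J_\Phi$ be the drift \eqref{J} of Lemma \ref{itolem}. From now on $\Phi,\Phi',\Phi''$ are evaluated at $\bar Y$. By convexity, $J_\Phi\le\Phi'|\bar g|$ everywhere. In particular $J_\Phi\le0$ on $\{\bar Y\le\varepsilon\}$. Set
\[
O=\oc{\sigma,\eta_k}\cap\big(\{Q^k>2^n\}\cup\{e^k>\varepsilon\alpha^2\}\big).
\]
On $\oc{\sigma,\eta_k}\cap\{\bar Y>\varepsilon\}\setminus O$, we use $\Phi(\bar Y+\bar U)\ge0$, then \eqref{hyp} and \eqref{p1}:
\begin{align*}
J_\Phi&\le\Phi'\,\big(\bar g+\gamma(\bar Y+\bar U)\big)-\gamma(\bar Y\Phi'-\Phi)-\tfrac12\Phi''\bar Z^2\\
&\le\bar Y\Phi'\,\big(\mu+a_n\kappa+(\nu-\tfrac37)\gamma\big)+\tfrac76\Phi\,(\theta+\sqrt{a_n\kappa})^2+\varepsilon\alpha^2\Phi'\\
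&\le q(\bar Y^+)^q(\alpha^2+3a_n\kappa)+\varepsilon\alpha^2\Phi'.
\end{align*}
The last line uses $\nu-\frac37\le\nu^2$ and $(a+b)^2\le\frac32a^2+3b^2$. With \eqref{p2}, we obtain a.e.\ on $\oc{\sigma,\eta_k}$
\begin{equation}\label{drift}
J_\Phi-q\alpha^2\Phi\le6a_n\kappa(\bar Y^+)^q+9\varepsilon^\delta\alpha^2|\bar Y|^{q-\delta}+2|\bar Y|^{3/4}|\bar g|\one_O.
\end{equation}

\noindent\textbf{Step 2: An estimate at scale $2^{-n}$.}
On $[0,\eta_k]$, the processes $\hat Y=e^{\beta A/2}|\bar Y|$ and $\hat g=e^{\beta A/2}|\bar g|/\alpha^2$ are bounded in $L^2(dA\,d\PP)$. We extend them by zero. Markov's inequality gives $\mathsf m_{c_1}(O)\le C4^{-n}+o(1)$, where $o(1)\to0$ as $k\to\infty$ for fixed $n$.

Multiply the last two terms of \eqref{drift} by $e^{qA}$ and integrate. By H\"older's inequality, the result is at most
\[
9\varepsilon^\delta\int\hat Y^{q-\delta}d\mathsf m_{c_1}+2\int_O\hat Y^{3/4}\hat g\,d\mathsf m_{c_1}\le C\varepsilon^\delta+C\,\mathsf m_{c_1}(O)^{1/8}\le C2^{-\delta n}+o(1).
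\]
Put $P=e^{qA}(\bar Y^+)^q$. We apply Lemma \ref{itolem} with $\varrho=q\alpha^2$, and remove the localization using $P\le\sup_t\hat Y_t^q\in L^1$. By \eqref{p2}, replacing $\Phi(\bar Y)$ by $(\bar Y^+)^q$ at the end points costs at most $C\varepsilon^\delta$. Hence, uniformly in $\sigma\le\rho\le\rho'\le\eta_k$,
\begin{equation}\label{scale}
\E P_\rho\le\E P_{\rho'}+6a_n\E\int_\rho^{\rho'}P_t\kappa_tdt+C2^{-\delta n}+o(1).
\end{equation}

\noindent\textbf{Step 3: Iteration over the scales.}
For $r\ge0$, with $\inf\emptyset=\infty$, define
\[
\sigma_r=\Big(\sigma\vee\inf\Big\{t:\int_0^t\kappa_sds\ge r\Big\}\Big)\wedge\eta_k,\qquad m(r)=\limsup_{k\to\infty}\sup_{\rho\in\T_{[\sigma_r,\eta_k]}}\E P_\rho.
\]
The function $m$ is finite. Fix $r_1$ larger than the bound on $\int_0^T\kappa_tdt$. Then $\sigma_{r_1}=\eta_k$, so $m(r_1)=0$.

For $r\le r'$, a change of variables gives $\int_{\sigma_r}^{\sigma_{r'}}P_t\kappa_tdt\le\int_r^{r'}P_{\sigma_s}ds$. Take $\rho\ge\sigma_r$ and $\rho'=\rho\vee\sigma_{r'}$ in \eqref{scale}. With $\vartheta=2^{-\delta/2}$, we find
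\[
m(r)\le m(r')+6a_n(r'-r)\,m(r)+C\vartheta^{2n}\qquad\text{for all }n.
\]
Choose $c>0$ and $n_0$ such that $\vartheta+C\vartheta^n\le1-6c$ for $n\ge n_0$. For these $n$,
\[
m(r')\le\vartheta^{n+1}\quad\Longrightarrow\quad m\big((r'-c/a_n)^+\big)\le\vartheta^n.
\]
Given $n\ge n_0$, take $N$ with $c\sum_{j=n}^N1/a_j\ge r_1$. Start from $r_1$ and use the implication with the indices $N,N-1,\dots,n$. This gives $m(0)\le\vartheta^n$. Hence $m(0)=0$, which implies the claim.
\end{proof}

\begin{remark}\label{use}
For a constant sequence, the lemma and the section theorem give $Y\le Y'$ on $[\sigma,\eta]$. Under (H2)(c), condition \eqref{hyp} holds, in both orders, wherever
\[
\gamma(\bar Y^k+\bar U^k)=0\quad\text{and}\quad|g^k-f(X^k)|+|g'^k-f(X'^k)|\le e^k.
\]
It suffices to take $Q^k_t=Q_t\vee|X^k_t|_t\vee|X'^k_t|_t$.
\end{remark}

\subsubsection{The case of a general coefficient}

\begin{theorem}\label{main}
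Let $\beta>2$ and assume (H1)--(H3). Then the RBSDE \eqref{eq} has a unique solution in $\mathfrak D^2_\beta$. It satisfies \eqref{apriori} with $\varphi'=\varphi$, and \eqref{val} with $g=f(X)$.
\end{theorem}

\begin{proof}
By (H2)(a), any solution in $\mathfrak D^2_\beta$ has $f(X)/\alpha\in\mathcal H^2_\beta$. So it has finite size, and the last sentence follows from Proposition \ref{frozen}.

\smallskip\noindent\textbf{Step 1: Uniqueness.}
We prove a local statement, which will be needed later. Take two solutions of finite size on $[0,\eta]$, with the same barrier and with drivers $f(X)$ and $f(X')$. Let $\sigma\le\eta$, and suppose that $\bar Y_\eta=0$ on $E\in\F_\sigma$. We argue on $E$.

Since $\gamma=0$ after $\tau$, Remark \ref{use} gives $\bar Y=0$ on $[(\sigma\vee\tau)\wedge\eta,\eta]$. By \eqref{jump}, $\gamma(\bar Y+\bar U)=0$ a.e.\ on $\oc{\sigma,\eta}$. A second use of Remark \ref{use} gives $\bar Y=0$ on $[\sigma,\eta]$.

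For $\sigma=0$, $\eta=T$ and $E=\Omega$, we get $Y=Y'$. Lemma \ref{itolem} with $\Phi(x)=x^2$ then gives $Z=Z'$ and $U=U'$, and the equation gives $K=K'$.

\smallskip\noindent\textbf{Step 2: Two auxiliary problems.}
Write $X[g]$ for the solution given by Proposition \ref{frozen} for the data $(\xi,g,\zeta)$. We shall solve, twice, the problem
\begin{equation}\label{aux}
g=g^0+F(\cdot,Y[g],Z[g]),\qquad F(t,y,z):=\one_I(t)\,f(t,y,z,V_t-y),
\end{equation}
with $g/\alpha\in\mathcal H^2_\beta$.
\begin{itemize}
\item In the first problem, $\sigma=\tau_0$, $I=\oc{\tau_0,T}$ and $g^0=V=0$. Call its solution $g^{(1)}$, and let $X^{(1)}=X[g^{(1)}]$.
\item In the second, $\sigma=0$, $I=\oc{0,\tau_0}$, $g^0=g^{(1)}$ and $V=Y^{(1)}+U^{(1)}$.
\end{itemize}
In both problems, if $g=g^0$ outside $I$, then $X=X[g]$ satisfies
\begin{equation}\label{PV}
\one_I\gamma\,(Y+U-V)=0\quad\text{and hence}\quad F(\cdot,Y,Z)=\one_If(X)\quad\text{a.e.}
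\end{equation}
In the first problem this holds because $\gamma=0$ on $I$. In the second, \eqref{val} gives $Y=Y^{(1)}$ on $[\tau_0,T]$, and \eqref{PV} follows from \eqref{jump}.

In the second problem we also have $Z=Z^{(1)}$ a.e.\ after $\tau_0$, by Lemma \ref{itolem}. So $g^0=f(X)$ there. A solution of the second problem therefore satisfies $g=f(X[g])$ a.e., and solves \eqref{eq}. The remaining steps treat both problems at once.

\smallskip\noindent\textbf{Step 3: Approximation.}
Let $j_k$ be a smooth probability density on $\R^2$, supported in the ball of radius $e^{-\beta k}/k$. Let $\chi_k:\R^2\to[0,1]$ be smooth, compactly supported, and equal to $1$ on the ball of radius $k$. Put
\[
F^k=\one_{\{\varphi+\mu+\theta+\nu\gamma+|V|+A\le k\}}\;\chi_k\cdot(F*j_k),
\]
the convolution being in $(y,z)$. Then $F^k$ is bounded and Lipschitz in $(y,z)$, with deterministic constants, and vanishes where $A>k$. By (H2)(b), $F^k\to F$ locally uniformly in $(y,z)$, a.e. Moreover
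\begin{equation}\label{Fk}
|F^k(t,y,z)|\le\one_I\big(\varphi_t+e^{-\beta A_t}+\mu_t|y|+\theta_t|z|+\nu_t\gamma_t|V_t-y|\big).
\end{equation}

Consider the map $(y,z)\mapsto(Y,Z)[g^0+F^k(\cdot,y,z)]$ on $\mathcal H^2_0\times\mathcal H^2_0$. Lemma \ref{itolem}, with $\Phi(x)=x^2$ and a constant $\varrho>1$, gives
\[
\E\int_0^Te^{\varrho t}(\bar Y^2+\bar Z^2)dt\le\frac1{\varrho-1}\,\E\int_0^Te^{\varrho t}\bar g^2dt.
\]
So the map is a contraction for large $\varrho$. Its fixed point gives $X^k=X[g^k]$ with $g^k=g^0+F^k(\cdot,Y^k,Z^k)$.

By \eqref{PV} and \eqref{Fk}, estimate \eqref{apriori} applies with $\varphi'=|g^0|+\varphi+e^{-\beta A}$. Hence the sizes are bounded in $k$. In particular $(Y^k,Z^k)$ is bounded in $L^2(dt\otimes d\PP)$, and so
\[
e_k:=|(F^k-F)(\cdot,Y^k,Z^k)|\longrightarrow0\quad\text{in measure.}
\]

\noindent\textbf{Step 4: Convergence.}
Let $l_k\to\infty$ be any sequence, and consider the pairs $(X^k,X^{l_k})$. On $I$, Remark \ref{use} applies with the error $e_k+e_{l_k}$, by \eqref{PV}. On $\oc{\sigma,T}\setminus I$ we have $\bar Y=0$. Lemma \ref{key} thus shows that $Y^k$ is Cauchy in measure on $\oc{\sigma,T}$.

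Lemma \ref{itolem} with $\Phi(x)=\sqrt{1+x^2}-1$ gives, for any two solutions $X[g]$ and $X[g']$,
\begin{equation}\label{Zest}
\E\int_\sigma^T\frac{\bar Z_t^2}{(1+\bar Y_t^2)^{3/2}}dt\le2\,\E\int_\sigma^T(1\wedge|\bar Y_t|)\,|\bar g_t|dt.
\end{equation}
The $g^k$ are uniformly integrable by \eqref{ui}. So $Z^k$ is also Cauchy in measure on $\oc{\sigma,T}$. Let $(y,z)$ be the limit of $(Y^k,Z^k)$ on this set.

By continuity of $F$, we have $g^k\to g:=g^0+F(\cdot,y,z)$ in measure, hence in $L^1(dt\otimes d\PP)$. Fatou's lemma gives $g/\alpha\in\mathcal H^2_\beta$. By \eqref{val},
\[
\E|Y^k_t-Y_t[g]|\le\E\int_0^T|g^k_s-g_s|ds\longrightarrow0.
\]
Then \eqref{Zest} shows that $Z^k\to Z[g]$ in measure on $\oc{\sigma,T}$. Thus $(y,z)=(Y[g],Z[g])$ a.e.\ on $I$, and $g$ solves \eqref{aux}.
\end{proof}

\subsection{Lower barriers and random terminal times}\label{s33}

Assumption (H2) is preserved when $f$ is replaced by $\tilde f(t,x)=-f(t,-x)$. Changing the signs of $Y,Z,U$ therefore gives Theorem \ref{main} for an optional lower barrier $L$ with $L^+\in\mathcal S^2_{2\beta}$ and $\xi\ge L_T$.

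Proposition \ref{frozen} and Theorem \ref{main} also apply to equations without barrier that end at a stopping time $\eta$, with an $\F_\eta$-measurable terminal value. After $\eta$, put $f=\varphi=\theta=\nu=Q=0$ and $\mu=\epsilon$. The new weight satisfies $A_T\le A_\eta+\epsilon T$. So \eqref{apriori} holds with all norms taken on $[0,\eta]$, and with a constant independent of $\eta$.

\subsection{A necessary and sufficient condition on the jump term}

Call $f_0$ a \emph{Lipschitz generator} if it is progressive, satisfies \eqref{lip} with constant $\mu,\theta,\nu$, and $f_0(\cdot,0)\in\mathcal H^2_0$. Note that the sequence $L_n(h)$ in \eqref{Ln} is non-decreasing.

\begin{theorem}\label{iff}
Let $\tau$ be exponential with parameter $\lambda>0$ and independent of $B$, so that $\gamma_t=\lambda\one_{\{t\le\tau\}}$. For a Borel function $h:\R\to\R$, the following are equivalent.
\begin{itemize}
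\item[(i)] The RBSDE with data $(\xi,f_0+\gamma h(u),\zeta)$ has exactly one square integrable solution, for every $T>0$, every Lipschitz generator $f_0$, every $\xi\in L^2(\F_T)$, and every $\zeta$ satisfying (H3) with $\beta=0$.
\item[(ii)] The BSDE with generator $\gamma_th(u)$ and no barrier has exactly one square integrable solution, for every $T>0$ and every $\xi\in L^2(\F_T)$.
\item[(iii)] $h$ is continuous, $\sup_u|h(u)|/(1+|u|)<\infty$, and $\sum_n1/L_n(h)=\infty$.
\end{itemize}
Moreover, (iii) implies the conclusion of (i) on $[0,T]$ for any default time satisfying (H) such that $\int_0^T\gamma_tdt$ is bounded.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

\smallskip\noindent\textbf{Step 1: (iii) implies (i).}
Assume only that $\int_0^T\gamma_tdt$ is bounded, and let $|h(u)|\le C(1+|u|)$. Take for $\mu,\theta,\nu$ a large constant. Then $A_T$ is bounded, $\gamma\le\alpha^2$, and (H2)(a),(b) hold. The space $\mathfrak D^2_\beta$ consists of the square integrable quadruples.

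Let $x,x'$ be as in (H2)(c), with $\gamma_t>0$. Then $u'-u=y-y'\ge2^{-n}$. Put $\mathsf u=|u|\vee|u'|$. If $\mathsf u\le2^{3n}$, then
\[
\gamma_t(h(u)-h(u'))\le L_{3n}(h)\,\alpha_t^2\,(y-y').
\]
Otherwise $\gamma_t\mathsf u^2\le4^n\alpha_t^2$ gives $\gamma_t\mathsf u\le2^{-n}\alpha_t^2$, and the left side is at most $4C\alpha_t^2(y-y')$. So (H2)(c) holds with $\kappa=\alpha^2$, $Q=0$ and $a_n=L_{3n}(h)+4C$. Theorem \ref{main} applies. This verification of (H2)(c) did not use the continuity of $h$.

\smallskip\noindent\textbf{Step 2: A family of explicit solutions.}
From now on assume (ii). Adding the bounded process $h(0)\int_0^\cdot\gamma_sds$ to $Y$, we may suppose that $h(0)=0$. Put $\ell(u)=\lambda(h(u)+u)$. The ratio $L_n(\ell)/L_n(h)$ is bounded above and away from zero when $h$ is locally bounded.

Let $W$ be $\mathbb G$-predictable, let $y$ be continuous and $\mathbb G$-adapted, and put $V=y+W$. On any interval $[s,T]$ where $dy=-\ell(W)dt+z\,dB$, the processes
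\begin{equation}\label{recipe}
Y_t=y_t\one_{\{t<\tau\}}+V_\tau\one_{\{t\ge\tau\}},\qquad Z_t=z_t\one_{\{t\le\tau\}},\qquad U_t=W_t\one_{\{t\le\tau\}}
\end{equation}
solve the BSDE in (ii). Indeed, $Y_t=y_{t\wedge\tau}+\int_0^tW\,dH$. The terminal value depends only on $y_T$ and $V$. By \eqref{comp}, $V_\tau\one_{\{\tau\le T\}}\in L^2$ whenever $V\in\mathcal H^2_0$.

\smallskip\noindent\textbf{Step 3: $h$ has linear growth.}
Uniqueness also holds on each interval $[s,T]$, since existence with horizon $s$ extends any solution to $[0,T]$.

Take $T=1$ and suppose that linear growth fails. For $j\ge1$, choose $u_j$ with $|\ell(u_j)|\ge4^{j+1}(1+|u_j|)$, and put
\[
R_j=2^j(1+|u_j|),\qquad\delta_j=R_j/|\ell(u_j)|\le2^{-j-2},\qquad t_j=2^{-j}.
\]
The intervals $I_j=[t_j,t_j+2\delta_j]$ are disjoint. Let $E_j$ be an event of probability $R_j^{-2}$ determined by $B_{t_j+\delta_j}-B_{t_j}$. Define
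\[
W=\sum_ju_j\one_{E_j}\one_{(t_j+\delta_j,\,t_j+2\delta_j]},\qquad y_t=\E\Big[\int_t^1\ell(W_s)ds\Bigm|\mathcal G_t\Big].
\]
Since $\sum R_j^{-1}\le1$, we have
\[
|y_t|\le1+\sum_jR_j\,\PP(E_j\mid\mathcal G_t)\one_{I_j}(t),\qquad|y_{t_j+\delta_j}|\ge R_j/2\ \text{ on }E_j.
\]
Thus $\|y_t\|_{L^2}\le2$ and $\|W_t\|_{L^2}\le1$, so $\xi=V_\tau\one_{\{\tau\le1\}}$ belongs to $L^2$.

On $[s,1]$ with $s>0$, the processes $y,W,\ell(W)$ are bounded, and \eqref{recipe} is a square integrable solution. The solution given by (ii) must therefore equal $y$ on $(0,1]$, on the event $\{\tau>1\}$. This event is independent of $y$. But the $E_j$ are independent, so
\[
\E\sup_{0<t\le1}y_t^2\ge\sum_j\frac{R_j^2}4\,\PP(E_j)\prod_{i\ne j}(1-\PP(E_i))=\infty.
\]
This contradicts square integrability.

\smallskip\noindent\textbf{Step 4: The series diverges.}
Suppose that $\sum1/L_n(\ell)<\infty$. We construct two solutions with the same terminal value.

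\smallskip\noindent\emph{Stage 1: Large decrements at almost every small distance.}
For $s\in(2^{-n-1},2^{-n}]$ and $n\ge0$, let
\[
\varpi(s)=\sup\{\ell(w-s)-\ell(w):\ w,\,w-s\in[-2^n,2^n]\}.
\]
This function is finite. It is Lebesgue measurable, since its strict superlevel sets are projections of Borel sets.

For $b\ge1$, put $\mathcal A_b=\{s\in(0,1]:\varpi(s)\le bs\}$ and $m=N(b):=\#\{n\ge0:L_n(\ell)\le b\}$. Since $L_m(\ell)>b$, there are $S\ge2^{-m}$ and $w$ with $w,w-S\in[-2^m,2^m]$ and $\ell(w-S)-\ell(w)>bS$. By telescoping, $S$ is not a finite sum of elements of $\mathcal A_b\cap(0,2^{-m}]$. Lemma \ref{sum}(a) gives
\[
\int_{\mathcal A_b}\frac{ds}s\le m\log2+\sum_{n\ge m}2^{n+1}\cdot2\cdot4^{-n}2^m\le N(b)+8.
\]
Therefore
\[
\int_0^1\frac{ds}{\varpi(s)\vee s}=\int_1^\infty\Big(\int_{\mathcal A_b}\frac{ds}s\Big)\frac{db}{b^2}\le8+\sum_{n\ge0}\frac1{L_n(\ell)}<\infty.
\]
Lemma \ref{sum}(b), used with $b=1$, gives $r_0\in(0,1]$ such that $\varpi(s)>s$ for almost every $s\le r_0$.

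A Borel subset of the plane has a universally measurable selection over its projection \cite[Theorem 18.1]{Ke}. We select points where $\ell(w-s)-\ell(w)$ is at least half of a Borel version of $\varpi(s)$, and modify the selection on a null set. This gives a Borel function $w$ on $(0,r_0]$ such that
\[
|w(s)|\le\frac1s,\qquad p(s):=\ell(w(s)-s)-\ell(w(s))>0\ \text{ for a.e. }s,\qquad\int_0^{r_0}\frac{ds}{p(s)}<\infty.
\]

\noindent\emph{Stage 2: The difference of the two solutions.}
We build a continuous $\mathbb G$-adapted process $D\ge0$ and a $\mathbb G$-predictable process $W$ with
\begin{equation}\label{D}
dD=-\big(\ell(W-D)-\ell(W)\big)dt+z\,dB.
\end{equation}
Put $d_n=2^{-n-4}r_0$ and $\varepsilon_n=d_n/(1+\sup_{|u|\le1}|\ell(u)|)$. Start from $D_0=d_0$. Round $n\ge0$ begins with $D=d_n$ and has two phases.

In the first phase, $W=0$ and $dD=-\ell(-D)dt+z\,dB$ until $D$ hits $0$ or $16d_n$. We divide the first $\varepsilon_n$ units of time of the phase into infinitely many consecutive intervals. On each of them, $z$ is the positive constant for which $\int z^2dt=1$. On such an interval the equation has a bounded Borel drift and a constant non-zero diffusion coefficient, so it has a unique strong solution \cite{Zv}.

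Before the exit time, the accumulated drift is at most $d_n$ in modulus. Hence $\int z\,dB$, taken from the start of the phase, is bounded by $16d_n$. An infinite sequence of independent standard Gaussian variables is a.s.\ unbounded, so the exit occurs within time $\varepsilon_n$. By optional stopping, the phase contributes at most $(16d_n)^2$ to $\E\int z^2dt$, and it ends at $16d_n$ with conditional probability at most $1/8$. If it ends at $0$, we put $D=W=z=0$ from then on.

Otherwise the second phase begins. Here $z=0$, $W=w(D)$, and $D$ descends from $16d_n$ to $d_{n+1}$ along the inverse of $x\mapsto\int_x^{16d_n}ds/p(s)$. This inverse is Lipschitz, because $p$ is bounded on $[d_{n+1},16d_n]$. It satisfies $\dot D=-p(D)$ for almost every time, which is \eqref{D}.

Round $n$ is reached with probability at most $8^{-n}$. So $D$ is a.s.\ absorbed at $0$, and this happens before the deterministic time
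\[
T:=\sum_n\varepsilon_n+5\int_0^{r_0}\frac{ds}{p(s)}.
\]
We have $0\le D\le1$, $z\in\mathcal H^2_0$ and $\E\sup_tW_t^2\le\sum_n8^{-n}d_{n+1}^{-2}<\infty$.

Put $y=-\int_0^\cdot\ell(W_s)ds$, which lies in $\mathcal S^2_0$ by Step 3. Apply \eqref{recipe} to $(y,W)$ and to $(y+D,W-D)$. Both give square integrable solutions, with the same terminal value. Their initial values differ by $d_0$, which contradicts (ii).

\smallskip\noindent\textbf{Step 5: $h$ is continuous.}
Otherwise, by Step 3, there are points $u_i\to u_0$ with $h(u_i)\to c\in\R\setminus\{h(u_0)\}$. Let $\tilde h$ equal $c$ at $u_0$ and $h$ elsewhere. Then $L_n(\tilde h)\le L_{n+1}(h)$. By Steps 1, 3 and 4, $\gamma\tilde h(u)$ satisfies (H2)(c).

The process $Y'_t=u_0M_t-c\int_0^t\gamma_sds$, with $Z'=0$ and $U'=u_0$, is a solution with driver $\gamma\tilde h(U')$. Let $X$ be the solution given by (ii) for $\xi=Y'_T$. Both drivers vanish after $\tau$, so $Y_{\tau_0}=Y'_{\tau_0}$. By \eqref{jump}, $\gamma(\bar Y+\bar U)=0$ a.e.

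On $\{\bar Y\ne0,\ \gamma>0\}$ we thus have $U\ne u_0$, so that $h(U)=\tilde h(U)$. Hence \eqref{hyp} holds in both orders, and Lemma \ref{key} gives $Y=Y'$. Then $U=u_0$ a.e.\ on $\{\gamma>0\}$. Comparing the drifts gives $h(u_0)=c$, a contradiction.
\end{proof}

\begin{remark}
Every continuous non-decreasing $h$ of linear growth satisfies (iii). For $h(u)=\sin(u\log^p(e+u^2))$ with $p\ge0$, the number $L_n(h)$ is of order $n^p$. So well-posedness holds exactly when $p\le1$. For $h(u)=\sin(u^2)$, it is of order $2^n$, and Step 4 produces two solutions. Since $r_0$ can be decreased, this happens on every horizon.
\end{remark}

\section{Comparison principle}\label{s4}

\begin{theorem}\label{cmp}
Let $\beta>2$ and let $f$ satisfy (H2). Consider two solutions of finite size on $[0,\eta]$, with barriers $\zeta\le\zeta'$ and with $Y_\eta\le Y'_\eta$.
\begin{itemize}
\item[(i)] If $g\le f(X)$ and $g'\ge f(X')$ a.e.\ on $\oc{\tau\wedge\eta,\eta}$, then $Y\le Y'$ on $[\tau\wedge\eta,\eta]$.
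\item[(ii)] If these inequalities hold a.e.\ on $\oc{0,\eta}$ and $u\mapsto f(t,y,z,u)+\gamma_tu$ is non-decreasing, then $Y\le Y'$ on $[0,\eta]$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\gamma=0$ after $\tau$, (i) follows from (H2)(c) and Lemma \ref{key}.

For (ii), part (i) and \eqref{jump} show that $r:=-(\bar Y+\bar U)\one_{\{\gamma>0\}}\ge0$ a.e.\ on $\oc{0,\eta}$. By monotonicity,
\[
\bar g+\gamma(\bar Y+\bar U)\le f(X)-\gamma r-f(X')\le f(Y,Z,U+r)-f(X').
\]
We have $\gamma(Y+U+r)=\gamma(Y'+U')$, and $U\le U+r\le U'$ on $\{\bar Y>0,\ \gamma>0\}$. So (H2)(c) gives \eqref{hyp}, with the process $Q^k$ of Remark \ref{use}. Lemma \ref{key} concludes the proof.
\end{proof}

\section{Optimal stopping with $\mathcal E^f$-expectations without monotonicity}\label{s5}

In this section $\beta>2$, the generator $f$ satisfies (H2) and is continuous in $(y,z,u)$, and $\zeta\in\mathcal S^2_{2\beta}$. All reflected equations have the terminal value $\zeta_T$.

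\begin{definition}
Let $X^\eta$ be the solution of the BSDE with generator $f$, terminal time $\eta$ and terminal value $\zeta_\eta$. For $\sigma\le\eta$, we set $\mathcal E^f_{\sigma,\eta}(\zeta_\eta)=Y^\eta_\sigma$.
\end{definition}

By Section \ref{s33}, the sizes of the $X^\eta$ are bounded uniformly in $\eta$. Step 1 of the proof of Theorem \ref{main}, used on $[\rho\wedge\eta\wedge\eta',\eta\wedge\eta']$, gives the locality property
\begin{equation}\label{loc}
\eta=\eta'\ge\rho\ \text{ on }E\in\F_\rho\quad\Longrightarrow\quad Y^\eta_\rho=Y^{\eta'}_\rho\ \text{ on }E.
\end{equation}

Let $Y^{\min}$ and $Y^{\max}$ solve the RBSDEs with generator $f$ and with $\zeta$ as upper and lower barrier, respectively. Theorem \ref{cmp}(i), applied to $f$ and $\tilde f$, gives
\begin{equation}\label{sand}
Y^{\min}\le Y^\eta\le Y^{\max}\quad\text{on }[\tau\wedge\eta,\eta].
\end{equation}
Choose predictable processes $r^0,r^1,r^2$ such that, on $\{\tau\le T\}$,
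\[
r^0_\tau=\zeta_\tau-Y^{\min}_\tau,\qquad r^1_\tau=Y^{\min}_{\tau+}-Y^{\min}_\tau,\qquad r^2_\tau=Y^{\max}_{\tau+}-Y^{\min}_\tau.
\]
By \eqref{eq} and by \eqref{sand} with $\eta=T$, the relations $r^0\ge0$, $0\le r^1\le r^2$ and $r^0r^1=0$ hold at $\tau$. We set the three processes to zero wherever these relations fail. Define
\begin{equation}\label{flat}
\mathcal R_t=\{r^0_t\}\cup[r^1_t,r^2_t],\qquad f^\flat(t,y,z,u)=\min_{r\in\mathcal R_t}\big\{f(t,y,z,u+r)+\gamma_tr\big\}.
\end{equation}
The set $\mathcal R_t$ contains $0$. It describes the amounts by which the value at default can be raised by stopping suboptimally from $\tau$ on.

\begin{theorem}\label{stop}
Under the assumptions of this section, the RBSDE with data $(\zeta_T,f^\flat,\zeta)$ has a unique solution $(Y^\flat,Z^\flat,K^\flat,U^\flat)\in\mathfrak D^2_\beta$. For every $\sigma\in\T_{[0,T]}$,
\[
Y^\flat_\sigma=\essinf_{\eta\in\T_{[\sigma,T]}}\mathcal E^f_{\sigma,\eta}(\zeta_\eta)\quad\text{a.s.}
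\]
If $u\mapsto f(t,y,z,u)+\gamma_tu$ is non-decreasing, then $f^\flat=f$ and $Y^\flat=Y^{\min}$.
\end{theorem}

The proof uses the following lemma.

\begin{lemma}\label{pert}
Let $\sigma\le\rho_k\le\eta_k$ with $\PP(\sigma<\tau<\rho_k)=0$. Let a square integrable quadruple $(Y,Z,K,U)$ satisfy \eqref{eq}(i) with terminal value $Y_T$ and a driver $g$. Assume that $g/\alpha\in\mathcal H^2_\beta$ and that $g=f(X)$ a.e.\ on each $\oc{\sigma,\rho_k}$. If $Y^{\eta_k}_{\rho_k}-Y_{\rho_k}$ and $K_{\rho_k}-K_\sigma$ tend to $0$ in $L^1$, then $Y^{\eta_k}_\sigma\to Y_\sigma$ in $L^1$.
\end{lemma}

\begin{proof}
Let $\tilde X^k$ be the solution on $[0,\rho_k]$ with driver $g$, no barrier, and terminal value $Y^{\eta_k}_{\rho_k}$. Its size is bounded in $k$. On $[\sigma,\rho_k]$, the process $\tilde Y^k-Y+K-K_\sigma$ is a martingale. Its terminal value is bounded in $L^2$ and tends to $0$ in $L^1$, hence in $L^{3/2}$.

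We use the inequalities of Doob and Burkholder--Davis--Gundy, together with \eqref{comp}. They show that $\tilde Y^k_\sigma\to Y_\sigma$ in $L^1$. They also show that $\tilde Y^k-Y$, $\tilde Z^k-Z$ and $\gamma(\tilde U^k-U)$, restricted to $\oc{\sigma,\rho_k}$, tend to $0$ in measure. By continuity of $f$, the same is true of $|f(\tilde X^k)-g|$.

On $\{\sigma<\tau\le\rho_k\}$ we have $\tau=\rho_k$, so $Y^{\eta_k}_\tau=\tilde Y^k_\tau$. By \eqref{jump} and Remark \ref{use}, Lemma \ref{key} applies in both orders to $X^{\eta_k}$ and $\tilde X^k$ on $[\sigma,\rho_k]$. Thus $Y^{\eta_k}_\sigma-\tilde Y^k_\sigma\to0$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stop}]
The last assertion is clear from \eqref{flat}, since $0\in\mathcal R_t\subset[0,\infty)$.

\smallskip\noindent\textbf{Step 1: The modified equation.}
Put $R=r^0\vee r^2$. By \eqref{comp}, $\sqrt\gamma R\in\mathcal H^2_\beta$. The function $f^\flat$ is measurable, is continuous in $x$, and equals $f$ where $\gamma=0$. Moreover
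\[
\min_{r\in\mathcal R_t}f(t,y,z,u+r)\le f^\flat(t,x)\le f(t,x).
\]
So (H2)(a) holds with $\varphi+\nu\gamma R$ in place of $\varphi$. Also
\[
f^\flat(t,x)-f^\flat(t,x')\le\max_{r\in\mathcal R_t}\{f(t,y,z,u+r)-f(t,y',z',u'+r)\}.
\]
So (H2)(c) holds with $a_{n+1}$ and $Q\vee(\sqrt\gamma R/\alpha)$ in place of $a_n$ and $Q$. Theorem \ref{main} provides $Y^\flat$. By Theorem \ref{cmp}(i), $Y^\flat=Y^{\min}$ on $[\tau_0,T]$.

\smallskip\noindent\textbf{Step 2: $Y^\flat\le Y^\eta$ on $[0,\eta]$.}
On $\{\tau=\eta\}$ we have $Y^\eta_\tau=\zeta_\tau$. On $\{\tau<\eta\}$, the right-continuity of $Y^\eta$ and \eqref{sand} give $Y^{\min}_{\tau+}\le Y^\eta_\tau\le Y^{\max}_{\tau+}$. Hence $Y^\eta_\tau-Y^\flat_\tau\in\mathcal R_\tau$ on $\{\tau\le\eta\}$. By \eqref{comp},
\[
r:=(Y^\eta+U^\eta-Y^\flat-U^\flat)\one_{\{\gamma>0\}}\in\mathcal R\quad\text{a.e. on }\oc{0,\eta}.
\]
For the pair $(X^\flat,X^\eta)$, it follows that
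\[
\bar g+\gamma(\bar Y+\bar U)=f^\flat(X^\flat)-\gamma r-f(X^\eta)\le f(Y^\flat,Z^\flat,U^\flat+r)-f(X^\eta).
\]
The two arguments on the right have the same value of $\gamma(y+u)$. So (H2)(c) gives \eqref{hyp}, with $Q^k_t=Q_t+|X^\flat_t|_t+|X^\eta_t|_t+\sqrt{\gamma_t}R_t/\alpha_t$. Since $Y^\flat_\eta\le\zeta_\eta$, Lemma \ref{key} proves the claim.

\smallskip\noindent\textbf{Step 3: Nearly optimal times after default.}
Let $Y$ be $Y^{\min}$ or $Y^\flat$, with reflection process $K$, and fix $\sigma$. The family in \eqref{val} is directed downwards. So there are $\eta_k\ge\sigma$ with $\E[\int_\sigma^{\eta_k}g_sds+\zeta_{\eta_k}]\to\E Y_\sigma$. In view of \eqref{eq}(i), this means that
\begin{equation}\label{near}
\E\big[(\zeta_{\eta_k}-Y_{\eta_k})+(K_{\eta_k}-K_\sigma)\big]\longrightarrow0,
\end{equation}
and both terms are non-negative.

If $\sigma\ge\tau_0$, Lemma \ref{pert} with $Y=Y^{\min}$ and $\rho_k=\eta_k$ gives $Y^{\eta_k}_\sigma\to Y^{\min}_\sigma$ in $L^1$. By symmetry, $Y^{\max}_\sigma$ is approximated in the same way. For a general $\sigma$, we apply this to $\sigma\vee\tau_0$. Together with Step 2, this proves the theorem on $\{\sigma\ge\tau_0\}$.

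\smallskip\noindent\textbf{Step 4: The values attainable at default.}
Let $\chi$ be $\F_{\tau_0}$-measurable, with $\chi\in\{\zeta_\tau\}\cup[Y^{\min}_{\tau+},Y^{\max}_{\tau+}]$ on $\{\tau<T\}$. We claim that there are $\eta'_k\ge\tau_0$ with $Y^{\eta'_k}_\tau\to\chi$ in $L^1$ on $\{\tau<T\}$.

By \eqref{loc}, we may treat events of $\F_{\tau_0}$ separately. Where $\chi=\zeta_\tau$, we stop at $\tau$. Elsewhere, write $\chi=\pi Y^{\min}_{\tau+}+(1-\pi)Y^{\max}_{\tau+}$, with $\pi\in[0,1]$ measurable for $\F_{\tau_0}$.

Put $\tau_k=(\tau+1/k)\wedge T$ for $k\ge1$. On $\{\tau<T\}$, the increment $B_{\tau_k}-B_\tau$ is conditionally Gaussian and non-degenerate given $\F_{\tau_0}$. So there is $E_k\in\F_{\tau_k}$ with conditional probability $\pi$. By Step 3 and \eqref{loc}, we can choose $\eta'_k\ge\tau_k$ with
\[
\E\big|Y^{\eta'_k}_{\tau_k}-\one_{E_k}Y^{\min}_{\tau_k}-\one_{E_k^c}Y^{\max}_{\tau_k}\big|\le1/k.
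\]
Now $Y^{\eta'_k}_{\tau_0}=\E[Y^{\eta'_k}_{\tau_k}+\int_{\tau_0}^{\tau_k}f(X^{\eta'_k}_s)ds\mid\F_{\tau_0}]$. The integral tends to $0$ in $L^1$ by \eqref{ui}. The variables $Y^{\min}_{\tau_k}$ and $Y^{\max}_{\tau_k}$ converge in $L^1$ to the right limits at $\tau_0$. The claim follows.

\smallskip\noindent\textbf{Step 5: Nearly optimal times before default.}
It remains to work on $\{\sigma<\tau_0\}$. By \eqref{loc}, we may assume that $\sigma\le\tau_0$. The smallest minimizer in the definition of $f^\flat(t,X^\flat_t)$ is progressive. Let $r$ be a predictable process equal to it a.e., set to zero wherever it is not in $\mathcal R$. Put
\[
Y^\circ=Y^\flat+\int_0^\cdot r_sdH_s,\qquad U^\circ=U^\flat+r.
\]
Then $(Y^\circ,Z^\flat,K^\flat,U^\circ)$ is square integrable and satisfies \eqref{eq}(i), with terminal value $Y^\circ_T$ and driver
\[
g=f^\flat(X^\flat)-\gamma r=f(Y^\flat,Z^\flat,U^\circ).
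\]
We have $g/\alpha\in\mathcal H^2_\beta$ by (H2)(a), and $g=f(Y^\circ,Z^\flat,U^\circ)$ a.e.\ on $\oc{0,\tau_0}$.

Let $\eta^0_k\ge\sigma$ satisfy \eqref{near} for $Y^\flat$. Let $\eta'_k$ be given by Step 4 for $\chi=Y^\circ_{\tau_0}$, which equals $Y^{\min}_\tau+r_\tau$ on $\{\tau<T\}$. Define
\[
\rho_k=\eta^0_k\wedge\tau,\qquad\eta_k=\eta^0_k\one_{\{\eta^0_k<\tau\}}+\eta'_k\one_{\{\eta^0_k\ge\tau\}}.
\]
By \eqref{loc}, the difference $Y^{\eta_k}_{\rho_k}-Y^\circ_{\rho_k}$ equals $\zeta_{\eta_k^0}-Y^\flat_{\eta_k^0}$ on $\{\eta^0_k<\tau\}$, and $Y^{\eta'_k}_\tau-\chi$ elsewhere. Since $\PP(\tau=T)=0$, it tends to $0$ in $L^1$. So does $K^\flat_{\rho_k}-K^\flat_\sigma$. Lemma \ref{pert} gives $Y^{\eta_k}_\sigma\to Y^\circ_\sigma$ in $L^1$, and $Y^\circ_\sigma=Y^\flat_\sigma$ on $\{\sigma<\tau_0\}$. With Step 2, this completes the proof.
\end{proof}

\begin{remark}
For a reward $L\in\mathcal S^2_{2\beta}$, apply the theorem to $(\tilde f,-L)$, and let $\mathcal R$ be the corresponding set. Then $\esssup_\eta\mathcal E^f_{\sigma,\eta}(L_\eta)$ is the value at $\sigma$ of the solution with lower barrier $L$ and generator
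\[
\max_{r\in\mathcal R_t}\{f(t,y,z,u-r)-\gamma_tr\}.
\]
Under the hypotheses of \cite[Theorem 6]{EE} this generator is $f$, and we recover the representation given there.
\end{remark}

\begin{remark}
The modification is needed even for a linear generator and a continuous barrier. Let $\tau$ be exponential with parameter $1$ and independent of $B$. Take $f=-2\gamma_tu$ and $\zeta_t=(t-\tau)^+$. Then $Y^{\min}=\zeta$, so $Y^{\min}_0=0$. Here $\mathcal R_t=[0,T-t]$. Before default, $Y^\flat$ solves $-\dot y=y-(T-t)$ with $y_T=0$. The value of the stopping problem is therefore $Y^\flat_0=1+T-e^T<0$.
\end{remark}

\appendix
\section*{Appendix}

\subsection*{An It\^o inequality for the difference of two solutions}

Suppose that $D_t=D^*_t+\sum_{s<t}\Delta_+D_s$, where $D^*$ is a right-continuous semimartingale and the sum converges absolutely. For $\Phi\in C^2(\R)$, It\^o's formula \cite[Theorem A.1]{KRS} reads
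\begin{multline}\label{ito}
\Phi(D_t)=\Phi(D_0)+\int_0^t\Phi'(D_{s-})dD^*_s+\frac12\int_0^t\Phi''(D_{s-})d[D^*]^c_s\\
+\sum_{0<s\le t}\big\{\Phi(D_s)-\Phi(D_{s-})-\Phi'(D_{s-})\Delta_-D_s\big\}+\sum_{0\le s<t}\big\{\Phi(D_{s+})-\Phi(D_s)\big\}.
\end{multline}

\begin{lemma}\label{itolem}
Consider two solutions on $[0,\eta]$ with barriers $\zeta\le\zeta'$. Let $\Phi$ be convex and $C^2$, with $\Phi''$ bounded and $\Phi'(0)=0$. Assume that $\zeta=\zeta'$, or that $\Phi'=0$ on $(-\infty,0]$. Put
\begin{equation}\label{J}
J_\Phi=\Phi'(\bar Y)\bar g-\tfrac12\Phi''(\bar Y)\bar Z^2-\gamma\big\{\Phi(\bar Y+\bar U)-\Phi(\bar Y)-\Phi'(\bar Y)\bar U\big\}.
\end{equation}
Let $\varrho$ be progressive with integrable paths, and let $\Lambda_t=\exp\int_0^t\varrho_sds$. Then, on $[0,\eta]$, the process
\[
\Lambda_t\Phi(\bar Y_t)+\int_0^t\Lambda_s\big(J_\Phi-\varrho\,\Phi(\bar Y)\big)_s\,ds
\]
is the sum of a local martingale and a non-decreasing process.
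\end{lemma}

\begin{proof}
Apply \eqref{ito} to $\bar Y$. The measure $dK'^*$ is carried by the set where $Y'_-=\check\zeta'\ge\check\zeta\ge Y_-$, and there $\Phi'(\bar Y_-)\le0$. We also have $\Phi'(\bar Y_-)\ge0$ for $dK^*$-almost every time. This follows by symmetry if $\zeta=\zeta'$, and from $\Phi'\ge0$ in the other case. Thus $\Phi'(\bar Y_-)d\bar K^*\ge0$. The same argument and convexity give
\[
\Phi(\bar Y_{s+})-\Phi(\bar Y_s)\ge\Phi'(\bar Y_s)\Delta_+\bar K_s\ge0.
\]
All the terms of the first sum in \eqref{ito} are non-negative. Since $\Delta_-\bar Y_\tau=\bar U_\tau$, the term at $\tau$ is $\int P\,dH$, where
\[
P=\Phi(\bar Y_-+\bar U)-\Phi(\bar Y_-)-\Phi'(\bar Y_-)\bar U.
\]
The process $P$ is predictable and $0\le P\le C\bar U^2$. Hence $\int P\,dH-\int P\gamma\,dt$ is a martingale. This proves the lemma for $\varrho=0$. Integration by parts with the continuous process $\Lambda$ gives the general case.
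\end{proof}

\subsection*{Sets whose sums omit a point}

We write $|\cdot|$ for Lebesgue measure. We use Raikov's inequality \cite{Ra,Kn}: if $C_1,C_2$ are non-empty compact subsets of a circle with Haar probability measure $\mathrm m$, then $\mathrm m(C_1+C_2)\ge\min\{1,\mathrm m(C_1)+\mathrm m(C_2)\}$.

\begin{lemma}\label{sum}
Let $\mathcal A\subset(0,\infty)$ be Lebesgue measurable. Suppose that $S>0$ is not a finite sum of elements of $\mathcal A$, repetitions being allowed. Then:
\begin{itemize}
\item[(a)] $|\mathcal A\cap(r/2,r]|\le2r^2/S$ for $0<r\le S$;
\item[(b)] $|\mathcal A\cap(0,r_0]|=0$ for some $r_0>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Otherwise, take a compact set $C\subset\mathcal A\cap(r/2,r]$ with $|C|>2r^2/S$, and a point $s_0\in C$. Let $j=\lfloor S/r\rfloor\ge S/(2r)$. The set $C$ projects injectively into $\R/s_0\mathbb Z$, and its image has measure $|C|/s_0>1/j$. The $j$-fold sum of this image is compact and has full measure, so it is the whole circle. Hence $S=s_1+\dots+s_j+is_0$, with $s_1,\dots,s_j\in C$ and $i\in\mathbb Z$. Since $jr\le S$, we have $i\ge0$, a contradiction.

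(b) We may assume that $|\mathcal A\cap(0,S/2)|>0$. By Steinhaus's theorem, $\mathcal A+\mathcal A$ contains an open subinterval of $(0,S)$. Let $2r_0$ be its length. If $s\in\mathcal A\cap(0,r_0]$, then $S-is$ lies in this interval for some integer $i\ge1$. This is impossible.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABE} S. Ankirchner, C. Blanchet-Scalliet and A. Eyraud-Loisel, Credit risk premia and quadratic BSDEs with a single jump, arXiv:0907.1221.

\bibitem{Ba} K. Bahlali, Existence and uniqueness of solutions for BSDEs with locally Lipschitz coefficient, \emph{Electron. Commun. Probab.} 7 (2002), 169--179.

\bibitem{BEH} K. Bahlali, E. H. Essaky and M. Hassani, $p$-integrable solutions to multidimensional BSDEs and degenerate systems of PDEs with logarithmic nonlinearities, arXiv:1007.2388.

\bibitem{DQS} R. Dumitrescu, M.-C. Quenez and A. Sulem, BSDEs with default jump, arXiv:1612.05681.

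\bibitem{EK} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M.-C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, \emph{Ann. Probab.} 25 (1997), 702--737.

\bibitem{EE} B. Elmansouri and M. El Otmani, Well-posedness of reflected BSDEs with default time and irregular barrier: An application to optimal control, arXiv preprint, May 2026.

\bibitem{EEM} B. Elmansouri, M. El Otmani and M. Marzougue, $\mathbb L^p$-solutions $(1<p<2)$ for reflected BSDEs with general jumps and stochastic monotone generators, arXiv:2504.15136.

\bibitem{Fan} S. Fan, Existence, uniqueness and approximation for $L^p$ solutions of reflected BSDEs under weaker assumptions, arXiv:1510.08587.

\bibitem{GIOOQ} M. Grigorova, P. Imkeller, E. Offen, Y. Ouknine and M.-C. Quenez, Reflected BSDEs when the obstacle is not right-continuous and optimal stopping, \emph{Ann. Appl. Probab.} 27 (2017), 3153--3188.

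\bibitem{GIOQ} M. Grigorova, P. Imkeller, Y. Ouknine and M.-C. Quenez, Optimal stopping with $f$-expectations: the irregular case, \emph{Stochastic Process. Appl.} 130 (2020), 1258--1288. Numbering as in arXiv:1611.09179.

\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KL} I. Kharroubi and T. Lim, Progressive enlargement of filtrations and backward SDEs with jumps, arXiv:1101.2815.

\bibitem{KR} T. Klimsiak and M. Rzymowski, Reflected BSDEs with two optional barriers and monotone coefficient on general filtered space, arXiv:2001.06736.

\bibitem{KRS} T. Klimsiak, M. Rzymowski and L. S\l omi\'nski, Reflected BSDEs with regulated trajectories, \emph{Stochastic Process. Appl.} 129 (2019), 1153--1184.

\bibitem{Kn} M. Kneser, Summenmengen in lokalkompakten abelschen Gruppen, \emph{Math. Z.} 66 (1956), 88--110.

\bibitem{Ku} S. Kusuoka, A remark on default risk models, \emph{Adv. Math. Econ.} 1 (1999), 69--82.

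\bibitem{Mao} X. Mao, Adapted solutions of backward stochastic differential equations with non-Lipschitz coefficients, \emph{Stochastic Process. Appl.} 58 (1995), 281--292.

\bibitem{OE} Y. Ouknine and B. Elmansouri, Reflected BSDEs under random horizons: Sharp support criteria, irregular reflection, and Cox reconstruction, arXiv:2610.31988.

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{PX} S. Peng and X. Xu, BSDEs with random default time and their applications to default risk, arXiv:0910.2091.

\bibitem{PR} D. Possama\"i and M. Rodrigues, Reflections on BSDEs, arXiv:2306.14615.

\bibitem{Ra} D. A. Raikov, On the addition of point-sets in the sense of Schnirelmann, \emph{Mat. Sbornik} 5(47) (1939), 425--440.

\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR-Sb.} 22 (1974), 129--149.

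\end{thebibliography}
\end{document}
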